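# Online Auctions for Digital Goods That Succeed on All but a Few Random Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yossef, Hildrum and Wu gave a randomized incentive-compatible online auction for digital goods that is $O(\exp(\sqrt{\log\log h}))$-competitive with the optimal fixed price revenue $\mathcal F$, provided that valuations lie in $[1,h]$ and $\mathcal F\ge 9h$. Later auctions earn $(1-\epsilon)\mathcal F$ up to an additive loss. These guarantees concern the average over the auction's coins. We prove a guarantee for the individual outcomes of the coins, on valuations that are fixed in advance.

For every $K$ and every $0<\epsilon<1/3$ we construct $K$ deterministic incentive-compatible online auctions. On every sequence, the $j$th earns at least
$$(1-3\epsilon)\,x_j\,\mathcal F-\frac h\epsilon\ln\frac K{\epsilon^2},\qquad\text{where } 0<x_j\le1 \text{ and } x_1x_2\cdots x_K\ge \frac1h .$$
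Up to the stated losses, all but $\ln h/\ln\rho$ of them are therefore $\rho$-competitive, however large $K$ is. The bound $1/h$ is best possible for every $K$.

We also determine the value of a random bit. With $b$ fair bits, the optimal competitive ratio on sequences with $\mathcal F\ge\alpha h$ tends to exactly $h^{1/2^b}$ as $\alpha\to\infty$, and is within a factor 3 of this at $\alpha=9$.

## 1 Introduction

A seller of software or music can supply every customer, but meets her customers one at a time and must answer each before the next arrives. Bar-Yossef, Hildrum and Wu [2] modeled this as an online auction with valuations in $[1,h]$. They compared its revenue with $\mathcal F$, the revenue of the best single price in hindsight. They proved that deterministic incentive-compatible auctions lose a factor $\Omega(h)$. Their main theorem gives a randomized auction that loses only $O(\exp(\sqrt{\log\log h}))$ when $\mathcal F\ge9h$.

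Blum, Kumar, Rudra and Wu [6] used online learning to obtain a constant ratio, with an additive loss of $O(h\log\log h)$. Blum and Hartline [5] reduced this loss to $O(h)$. To our knowledge, the best published guarantee in terms of $h$ is expected revenue $(1-\epsilon)\mathcal F-O((h/\epsilon)\log(1/\epsilon))$. See Bubeck, Devanur, Huang and Niazadeh [7], who also give bounds that scale with the optimal price.

Once its coins are fixed, a randomized auction is one of the deterministic auctions that can be made to fail. We call each outcome of the coins a *seed*. An adversary can defeat any seed he chooses, and a bound on the expectation allows him to defeat a constant fraction of all seeds. We ask how many seeds he can really defeat at once, and by how much.

**Our results.** Up to a factor $1-3\epsilon$ and an additive loss, the seller can keep the *product* of the competitive ratios of all her seeds at most $h$, on every sequence. This is the bound displayed in the abstract (Corollary 4.3). The adversary may spend the factor $h$ on one seed or divide it among many, but he has no more than this to spend. We draw three consequences.

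1. *Few seeds fail.* For every $\rho>1$, at most $\ln h/\ln\rho$ seeds earn less than $(1-3\epsilon)\mathcal F/\rho-(h/\epsilon)\ln(K/\epsilon^2)$. Conversely, in any auction with enough seeds, $\lfloor\ln h/(2\ln\rho)\rfloor-1$ of them can be held below $\mathcal F/\rho$ by any fixed additive margin (Corollary 4.1).

2. *Each random bit takes the square root of the ratio.* With $K$ equally likely seeds, the optimal ratio on sequences with $\mathcal F\ge\alpha h$ tends to $h^{1/K}$ as $\alpha\to\infty$. It lies between $h^{1/K}$ and $3h^{1/K}$ under the hypothesis $\mathcal F\ge9h$ of [2] (Corollary 4.4). Under that hypothesis, and for $h\ge2$, we obtain ratio 3 with $\lceil\log\log h\rceil+6$ bits in total, and $\log\log h-1$ bits do not suffice (Corollary 4.5).

3. *High confidence with the fewest bits.* With probability $1-\xi$ we earn $(1-4\epsilon)\mathcal F-O((h/\epsilon)\log(1/(\epsilon\xi)))$, using $\log(\ln h/(\epsilon\xi))+O(1)$ bits. For $h\ge e^6$, small $\epsilon$ and $\xi\le\epsilon$, the number of bits is optimal up to an additive constant and the additive loss is optimal up to a constant factor (Corollary 4.6).

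Our auctions need to know neither $h$ nor the number of bidders. They come from a transformation that applies to any incentive-compatible online auction with prices in $[1,h]$ (Theorem 4.4). For expected revenue with unlimited randomness, we match the order of the additive loss quoted above and do not improve it.

**Related work.** Offline auctions for digital goods can be derandomized at an additive loss (Aggarwal et al. [1]). The lower bound of [2] rules this out online.

Online algorithms that use a bounded number of random bits were introduced by Reingold, Westbrook and Sleator [15]. The closest work in method is that of Cosson and Massoulié [10], who view $K$ seeds as a team that tracks a fully random algorithm for metrical task systems. Trade-offs between bits and ratio have also been studied for matching [8], search on a line [16] and paging [17]. Clemente et al. [9] obtain a formula of similar shape, $h^{1/(2^b+1)}$, for online search with $b$ bits of *advice*. There only the best of the $2^b$ algorithms has to do well. Komm et al. [13] convert expected ratios into high-probability ratios for a class of online problems. Counting failing seeds is the viewpoint of Goldreich and Wigderson [12] in complexity theory.

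For auctions, one can simply round prices down to powers of $1+\epsilon$ and then round the slightly scaled probabilities up to multiples of $1/K$. This preserves a $1-O(\epsilon)$ fraction of the *expected* revenue with $K=O(\epsilon^{-2}\log h)$. It does not give the optimal ratio, and it says nothing about individual seeds.

Several of our tools are known. The fully random auction of Section 4.2 is a continuous version of the multi-scale weights of [7]. We balance the seeds with multiplicative weights [14], in the manner of Blackwell approachability [4] and its response-based form [3]. Theorem 3.2 uses the equal-revenue distribution, as in [11]. The new ingredients are the rounding of Section 4.3, the product bound it yields, and the lower bounds of Section 3.

Section 2 fixes the model. Section 3 shows how to defeat several deterministic auctions with one sequence. Section 4 gives lower bounds for randomized auctions and then builds our auction.

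## 2 Preliminaries

### 2.1 The Model

There are $n$ bidders with valuations $\overline v=v_1,\dots,v_n$ in $[1,h]$, where $h>1$. As in [2], the valuations are fixed independently of the auction's coins. An online auction computes a price $s_i\in[1,\infty]$ from its coins and the first $i-1$ bids. Bidder $i$ wins and pays $s_i$ if he bids at least $s_i$.

Such an auction is incentive-compatible for every outcome of its coins. Every online auction that is incentive-compatible in this sense has this form [2, Proposition 2.1], once prices below 1 are raised to 1. From now on "auction" means an auction of this form, and we identify bids with valuations. The revenue of $A$ is denoted $R_A$.

Our auctions know the lower limit 1, an assumption we remove at the end of Section 4.5. They know neither $h$ nor $n$. Our lower bounds apply even to auctions that know $h$.

We write $[\,\cdot\,]$ for the indicator of a condition and $\log$ for the logarithm to base 2.

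### 2.2 Competitive Analysis

Let $N(p)$ be the number of valuations that are at least $p$, and let $\mathcal F=\max_p pN(p)$. Note that $\mathcal F\ge n$. An auction is *$\rho$-competitive* on a class of sequences if $\mathbf E R_A\ge\mathcal F/\rho$ throughout the class. We use the classes $\mathcal F\ge\alpha h$.

An auction *with $K$ seeds* is a list of $K$ deterministic auctions, one of which is chosen uniformly at random and used for the whole sequence. We write $R_j$ for the revenue of seed $j$. An auction that reads at most $b$ fair bits on every sequence in $[1,h]$ is an auction with $2^b$ seeds.

Let $\rho^*(K,h,\alpha)$ be the infimum of the competitive ratios of auctions with $K$ seeds, on sequences in $[1,h]$ with $\mathcal F\ge\alpha h$.

### 2.3 Revenue Curves and Windows

Fix an auction $B$ and the first $i-1$ bids. The *revenue curve* for bidder $i$ is
$$r_i(v)=\mathbf E\big(s_i\,[s_i\le v]\big),$$
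where an infinite price contributes zero. Thus $\mathbf ER_B=\sum_i r_i(v_i)$.

We say that $B$ has *windows* $[l_i,u_i]$ if the following hold:

- the numbers $0<l_i\le u_i$ are determined by the first $i-1$ bids;
- $u_i$ is nondecreasing in $i$;
- $s_i\in[l_i,u_i]\cup\{\infty\}$.

On a given sequence, we put $u=u_n$ and call $\lambda=\max_i u_i/l_i$ the *spread*. If $h$ is known, every auction can be given the windows $[1,h]$ by replacing prices above $h$ with $\infty$.

## 3 Deterministic Auctions

Theorem 3.1 of [2] defeats one deterministic auction. We extend it to $m$ auctions in two ways. The first bounds their average revenue.

**Theorem 3.1.** *For any $m$ deterministic auctions and any $n$, there is a sequence of $n$ valuations in $[1,h]$ on which*
$$\frac1m\sum_{j=1}^m R_j\le\frac{\mathcal F}{h^{1/m}}.$$

*Proof.* Let $\sigma=h^{1/m}$. Given the earlier bids, sort the $m$ prices for bidder $i$ as $p_1\le\dots\le p_m$, and put $p_{m+1}=\infty$. Let $k\in\{0,\dots,m\}$ be least such that $p_{k+1}>\sigma^k$, and set $v_i=\sigma^k$.

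By minimality, $p_j\le\sigma^{j-1}$ for $1\le j\le k$. The remaining prices exceed $v_i$. Together the auctions therefore collect from bidder $i$ at most
$$\sum_{j=1}^k\sigma^{j-1}=\frac1\sigma\sum_{j=1}^m\sigma^j\,[v_i\ge\sigma^j].$$
Summing over $i$ gives $\sum_jR_j\le\sigma^{-1}\sum_{j=1}^m\sigma^jN(\sigma^j)\le m\mathcal F/\sigma$. ∎

The second extension holds all $m$ auctions down at once. Let $\varphi(z)=(e^z-1)/z$. For $z>0$ we have $\varphi(z)>e^{z/2}$, since $\sinh(z/2)>z/2$.

**Theorem 3.2.** *Take any $m$ deterministic auctions, any $a\ge0$, and any $0<\rho<\varphi(\ln h/(m+1))$. For all large $n$ there is a sequence of $n$ valuations in $[1,h]$ on which each of the auctions earns less than $\mathcal F/\rho-a$.*

*Proof.* For a positive integer $L$, put $\tau=h^{1/L}$ and
$$\varphi_L=\frac{(m+1)\big(\tau^{(L+1)/(m+1)}-1\big)}{(L+1)(\tau-1)}.$$
As $L\to\infty$, $\varphi_L$ tends to $\varphi(\ln h/(m+1))$. Fix $L$ with $\varphi_L>\rho$.

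We build a random sequence. Before bidder $i$, mark the index 0. For each of the $m$ prices that is at most $h$, also mark the least index $k$ such that $\tau^k$ is at least that price. The marks divide $\{0,\dots,L\}$ into at most $m+1$ blocks of consecutive indices, each beginning at a mark.

Draw a fresh $Y_i\in\{0,\dots,L\}$ with $\Pr[Y_i\ge k]=\tau^{-k}$. Set $v_i=\tau^{k'}$, where $k'$ is the last index in the block containing $Y_i$.

Condition on the earlier bids. If $k$ lies in the block beginning at $k_0$, then $v_i\ge\tau^k$ exactly when $Y_i\ge k_0$. This has two consequences.

- A price whose mark is $k_0$ is at most $\tau^{k_0}$ and sells with probability $\tau^{-k_0}$. So each auction earns at most 1 from bidder $i$ in expectation.
- The fixed price $\tau^k$ earns $\tau^{k-k_0}$ in expectation. Over a block of length $\ell$, these amounts sum to $(\tau^\ell-1)/(\tau-1)$.

The last expression is convex in $\ell$ and vanishes at $\ell=0$. The block lengths sum to $L+1$. Hence the $L+1$ fixed prices earn on average at least $\varphi_L$ from bidder $i$ in expectation.

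Let $Z=\frac1{L+1}\sum_{k=0}^L\tau^kN(\tau^k)$, so that $Z\le\mathcal F$. Each of $Z,R_1,\dots,R_m$ is a sum of $n$ terms in $[0,h]$. By Chebyshev's inequality for martingales, each differs from the sum of the conditional expectations of its terms by more than $n^{2/3}$ with probability at most $h^2n^{-1/3}$.

For large $n$, some outcome therefore has $\mathcal F\ge\varphi_Ln-n^{2/3}$ and $R_j\le n+n^{2/3}$ for all $j$. Since $\varphi_L>\rho$, the claim follows. ∎

Since $\mathcal F\ge n$, both theorems hold under any restriction $\mathcal F\ge\alpha h$. If both 1 and $h$ are required to occur as valuations, we can put them first and apply the theorems to the auctions that remain. This adds at most $h+1$ to each revenue, which is negligible as $n\to\infty$.

## 4 Randomized Auctions

### 4.1 Lower Bounds

Applying Section 3 to the seeds of an auction gives the following.

**Corollary 4.1.**

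*(a) For all $K$, $h$ and $\alpha$, we have $\rho^*(K,h,\alpha)\ge h^{1/K}$.*

*(b) For every auction with $K$ seeds, every $\rho>1$ and every $a\ge0$, there is a sequence in $[1,h]$ on which at least*
$$\min\Big\{K,\ \Big\lfloor\frac{\ln h}{2\ln\rho}\Big\rfloor-1\Big\}$$
*seeds earn less than $\mathcal F/\rho-a$.*

Part (b) uses $\varphi(z)>e^{z/2}$. The next bound is a routine fluctuation argument. It shows that even with unlimited randomness, a small failure probability has an additive cost.

**Theorem 4.1.** *Let $h\ge2$, $0<\epsilon\le1/16$ and $t\ge1$. For every auction $A$ there is a sequence in $[1,h]$ on which*
$$\Pr\big[R_A\le(1-\epsilon)\mathcal F-th/\epsilon\big]\ge e^{-270t}.$$

*Proof.* Draw $n=\lceil t/\epsilon^2\rceil$ valuations independently and uniformly from $\{h/2,h\}$. Call bidder $i$ a *miss* if $s_i\le h/2$ and $v_i=h$, or if $s_i>h/2$ and $v_i=h/2$. The misses are independent events of probability $1/2$.

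Let $z_i$ be the average of what the fixed prices $h/2$ and $h$ earn from bidder $i$. Thus $z_i=3h/4$ if $v_i=h$, and $z_i=h/4$ otherwise. We have $\sum_iz_i\le\mathcal F\le nh$. The auction earns at most $z_i-h/4$ on a miss and at most $z_i+h/4$ otherwise.

Let $G$ be the event that there are at least $(1/2+4\epsilon)n$ misses. On $G$,
$$R_A\le\mathcal F-2\epsilon nh\le(1-\epsilon)\mathcal F-th/\epsilon.$$

If the misses had probability $1/2+5\epsilon$ instead, Chebyshev's inequality would give $G$ probability at least $3/4$. The relative entropy of that law with respect to the true one is at most $4(5\epsilon)^2n\le200t$. The data processing inequality then gives
$$\tfrac34\ln(1/\Pr[G])-\ln2\le200t,$$
so $\Pr[G]\ge e^{-270t}$. Some fixed sequence does at least as well as the random one. ∎

### 4.2 A Fully Random Auction

We need an auction for the seeds to imitate. The following one, adapted from [7], has explicit constants and does not use $h$. Its parameters are $\eta>0$ and $0<\delta\le1/e$.

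After $i\ge1$ bids, let $H_i$ be the highest bid and let $N_i(p)$ be the number of bids that are at least $p$. For $0<p\le H_i$ and $y\ge0$, define
$$w_i(p,y)=(1-\delta)\exp\big(\eta\,(N_i(p)-1-y/p)\big).$$
As $y$ runs over $(0,\infty)$, the integral $\int_0^{H_i}w_i(p,y)\,dp/p$ decreases continuously from $\infty$ to 0. Let $y_i$ be the point at which it equals 1.

The auction $M_{\eta,\delta}$ offers price 1 to the first bidder. For bidder $i+1$, it draws $P_{i+1}$ from the density $w_i(p,y_i)/p$ on $(0,H_i]$ and offers $\max\{1,P_{i+1}\}$. Its windows are $[1,1]$ for the first bidder and $[1,H_i]$ for bidder $i+1$. Hence $u\le h$ and $\lambda\le h$.

**Theorem 4.2.** *On every sequence in $[1,h]$,*
$$\mathbf ER_{M_{\eta,\delta}}\ge\frac{(1-\delta)\eta}{e^\eta-1}\Big(\mathcal F-h-\frac h\eta\ln\frac1\delta\Big).$$

*Proof.* Let $g_i=\mathbf E(P_i[P_i\le v_i])$ for $i\ge2$. Since $v_i\ge1$, the expected revenue is at least $\sum_{i\ge2}g_i$. Define
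$$\Phi_i(y)=y+\frac1\eta\int_0^{H_i}w_i(p,y)\,dp.$$
This function is convex, and $\Phi_i'(y)=1-\int_0^{H_i}w_i(p,y)\,dp/p$ for $y>0$. So $y_i$ minimizes it. In particular, $\Phi_1(y_1)\le\Phi_1(0)=(1-\delta)H_1/\eta$.

Bid $i+1$ multiplies $w_i(p,y)$ by $e^\eta$ for $p\le\min\{v_{i+1},H_i\}$ and leaves it unchanged on the rest of $(0,H_i]$. On $(H_i,H_{i+1}]$ we have $N_{i+1}=1$, and so $w_{i+1}\le1-\delta$. Therefore
$$\Phi_{i+1}(y_{i+1})\le\Phi_{i+1}(y_i)\le\Phi_i(y_i)+\frac{e^\eta-1}\eta\,g_{i+1}+\frac{1-\delta}\eta(H_{i+1}-H_i).$$
Summing over $i$,
$$\Phi_n(y_n)\le\frac{(1-\delta)h}\eta+\frac{e^\eta-1}\eta\sum_{i\ge2}g_i.\tag{1}$$

Now let $p^*\le H_n$ be an optimal fixed price. Put $p_0=(1-\delta)p^*$ and $k=N(p^*)-1$. Keep only the part of the integral over $[p_0,p^*]$, and use $e^z\ge1+z$. For every $y\ge0$,
$$\Phi_n(y)\ge y+\frac{p_0}\eta\exp\big(\eta(k-y/p_0)+\ln\delta\big)\ge p_0k-\frac{p_0}\eta\Big(\ln\frac1\delta-1\Big).$$
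Here $p_0k=(1-\delta)(\mathcal F-p^*)$, while $p^*\le h$ and $\ln(1/\delta)\ge1$. Hence
$$\Phi_n(y_n)\ge(1-\delta)\Big(\mathcal F-h-\frac h\eta\Big(\ln\frac1\delta-1\Big)\Big).$$
Combining this with (1) proves the theorem. ∎

We will use two settings of the parameters. For $\eta=\delta=\epsilon\le1/e$, the inequality $\epsilon/(e^\epsilon-1)\ge1-\epsilon/2$ gives
$$\mathbf ER_{M_{\epsilon,\epsilon}}\ge(1-2\epsilon)\mathcal F-\frac{2h}\epsilon\ln\frac1\epsilon.\tag{2}$$
For $\eta=0.6$ and $\delta=0.3$, the leading factor in Theorem 4.2 exceeds $0.5108$, and the subtracted terms total less than $3.0067h$. So
$$\mathbf ER_{M_{0.6,\,0.3}}\ge\mathcal F/2.94\qquad\text{whenever }\mathcal F\ge9h.\tag{3}$$

### 4.3 Rounding One Random Price

We now replace a random price by $K$ fixed prices, one for each seed. The seeds carry arbitrary positive weights. Their weighted revenue must be large for *every* value of the next bid.

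**Theorem 4.3.** *Let $s$ be a random price in $[l,u]\cup\{\infty\}$, where $0<l\le u$, and let $r(v)=\mathbf E(s[s\le v])$. Let $q_1,\dots,q_K>0$. Let $x$ minimize $\sum_jq_jx_j$ over the compact set*
$$X=\Big\{x\in(0,1]^K:\ \prod_jx_j\ge l/u\Big\}.$$
*Then there are prices $p_1,\dots,p_K\in[l,u]$ such that, for all $v$,*
$$\sum_{j=1}^Kq_j\,p_j\,[p_j\le v]\ \ge\ \sum_{j=1}^Kq_j\,x_j\,r(v).$$

*Proof.* Put $c=\sum_jq_jx_j$ and $Z=c\,r(u)$. The function $r$ is nondecreasing and right-continuous. It vanishes below $l$ and is constant from $u$ on. Define
$$Q(z)=\inf\{v:c\,r(v)>z\}\quad\text{for }0\le z<Z,\qquad Q(z)=u\quad\text{for }z\ge Z.$$
Then $Q$ is nondecreasing with values in $[l,u]$, and
$$v<Q(z)\quad\Longrightarrow\quad c\,r(v)\le z.\tag{4}$$

Let $\mu$ be the law of $s$, restricted to $[l,u]$. The measure $c\,p\,\mu(dp)$ has distribution function $c\,r$ and quantile function $Q$. It is therefore the image under $Q$ of Lebesgue measure on $[0,Z)$. Integrating $1/p$ against it gives
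$$\int_0^Z\frac{dz}{Q(z)}=c\,\mu([l,u])\le c.\tag{5}$$

We choose the prices greedily. Put $S_0=0$, and for $j=1,\dots,K$ put
$$p_j=Q(S_{j-1}),\qquad S_j=S_{j-1}+q_jp_j.$$
Also put $p_{K+1}=Q(S_K)$. Then $l\le p_1\le\dots\le p_{K+1}\le u$. The ratios $p_j/p_{j+1}$ are at most 1, and their product is $p_1/p_{K+1}\ge l/u$. So *the vector of these ratios belongs to $X$*.

We claim that $S_K\ge Z$. Suppose not. On $[S_{j-1},S_j]$, an interval of length $q_jp_j$, we have $Q\le p_{j+1}$. Thus
$$\int_0^Z\frac{dz}{Q(z)}>\int_0^{S_K}\frac{dz}{Q(z)}\ge\sum_{j=1}^Kq_j\frac{p_j}{p_{j+1}}\ge c,$$
where the last step is the minimality of $x$. This contradicts (5).

Finally, fix $v$ and let $k$ be the number of prices among $p_1,\dots,p_K$ that are at most $v$. The left side of the desired inequality is $S_k$. If $k<K$, then $v<p_{k+1}=Q(S_k)$, and (4) gives $c\,r(v)\le S_k$. If $k=K$, then $c\,r(v)\le Z\le S_K$. ∎

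The minimizer is explicit. It is $x_j=\min\{1,\theta/q_j\}$, with $\theta$ chosen so that the product equals $l/u$. Thus the unavoidable loss is charged to the seeds of largest weight.

### 4.4 The Balanced Auction

Let $B$ be an auction with windows $[l_i,u_i]$ and revenue curves $r_i$. Fix $K\ge1$ and $0\le\epsilon<1$. The *balanced auction* $B[K,\epsilon]$ keeps a *debt* $D_j$ for each seed $j$, initially zero. It treats bidder $i$ as follows.

1. Set $q_j=\exp(\epsilon D_j/u_i)$ for each $j$.
2. Apply Theorem 4.3 to the price of $B$ for bidder $i$, with window $[l_i,u_i]$ and these weights. This gives numbers $x_{i1},\dots,x_{iK}$ and prices $p_{i1},\dots,p_{iK}$.
3. Seed $j$ offers the price $p_{ij}$.
4. After seeing $v_i$, add $(1-\epsilon)\,x_{ij}\,r_i(v_i)-p_{ij}[p_{ij}\le v_i]$ to $D_j$, for each $j$.

These steps use the *distribution* of $B$'s price and never sample from it. The bids determine what every seed would have earned, so each seed can carry out the whole computation by itself. The price $p_{ij}$ depends only on $v_1,\dots,v_{i-1}$. Each seed is therefore a deterministic incentive-compatible online auction.

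**Theorem 4.4.** *Fix a sequence, and let $u$ and $\lambda$ be as in Section 2.3. There are numbers $x_1,\dots,x_K\in(0,1]$ such that the revenues and final debts of the seeds of $B[K,\epsilon]$ satisfy*
$$R_j=(1-\epsilon)\,x_j\,\mathbf ER_B-D_j\quad\text{for all }j,$$
*and*
$$\prod_{j=1}^Kx_j\ge\frac1\lambda,\qquad\frac1K\sum_{j=1}^Ke^{\epsilon D_j/u}\le1,\qquad\sum_{j=1}^KD_j\le0.$$

*Proof.* If $\mathbf ER_B>0$, let
$$x_j=\sum_i\frac{r_i(v_i)}{\mathbf ER_B}\,x_{ij}.$$
Otherwise let $x_j=1$. Summing step 4 over the bidders gives the formula for $R_j$.

For each $i$ we have $\sum_j\ln x_{ij}\ge-\ln\lambda$. Concavity of the logarithm preserves this inequality under averaging over $i$, which gives the product bound.

To control the debts we use an elementary inequality.

**Lemma 4.1.** *Let $0\le\epsilon<1$ and $\kappa=\epsilon-\epsilon^2/2$. For all $f,g\in[0,1]$,*
$$\exp\big(\epsilon((1-\epsilon)f-g)\big)\le1+\kappa(f-g).$$

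*Proof.* The left side is convex and the right side is affine, so it suffices to check the four corners. The cases $f=g$ are immediate. The case $(f,g)=(0,1)$ is $e^{-\epsilon}\le1-\epsilon+\epsilon^2/2$. The case $(1,0)$ follows from $\ln(1+\kappa)\ge\kappa-\kappa^2/2\ge\epsilon-\epsilon^2$. ∎

We show by induction that $\sum_jq_j\le K$ in step 1. This holds for the first bidder. For bidder $i$, put
$$f_j=x_{ij}\,r_i(v_i)/u_i,\qquad g_j=p_{ij}[p_{ij}\le v_i]/u_i.$$
Both lie in $[0,1]$, and Theorem 4.3 says that
$$\sum_jq_j(f_j-g_j)\le0.\tag{6}$$
By Lemma 4.1 and (6), the debts after step 4 satisfy
$$\sum_je^{\epsilon D_j/u_i}=\sum_jq_j\,e^{\epsilon((1-\epsilon)f_j-g_j)}\le\sum_jq_j+\kappa\sum_jq_j(f_j-g_j)\le K.$$
The map $z\mapsto z^{u_i/u_{i+1}}$ is concave, because $u_{i+1}\ge u_i$. By Jensen's inequality, the bound therefore persists when $u_i$ is replaced by $u_{i+1}$. This completes the induction, and the case $i=n$ is the exponential bound in the theorem.

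If $\epsilon>0$, Jensen's inequality and the exponential bound give $\sum_jD_j\le0$. If $\epsilon=0$, all weights equal 1, and (6) says directly that $\sum_jD_j$ never increases. ∎

When the spread is unknown, the auction can draw its bits as it needs them. Fix $\gamma>0$ and start with $K=1$. Before bidder $i$, repeat the following while $\ln(u_i/l_i)>\gamma K$: read one fair bit, and replace each seed by two copies, one for each value of the bit. Both copies inherit the seed's debt and history. Then perform steps 1–4. Call this auction $B\langle\gamma,\epsilon\rangle$. The number of bits it reads is the least $b\ge0$ with $\ln\lambda\le\gamma2^b$.

**Corollary 4.2.** *Let $A=B\langle\gamma,\epsilon\rangle$, or let $A=B[K,\epsilon]$ and $\gamma=(\ln\lambda)/K$. On every sequence,*
$$\mathbf ER_A\ge(1-\epsilon)\,e^{-\gamma}\,\mathbf ER_B.$$
*If $\epsilon>0$, then for all $\rho>1$ and $t>0$,*
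$$\Pr\Big[R_A<\frac{1-\epsilon}\rho\,\mathbf ER_B-\frac{tu}\epsilon\Big]\le\frac\gamma{\ln\rho}+e^{-t}.$$

*Proof.* Doubling the seeds does not change the average over seeds of any function of the debts and histories. In both auctions, for every $i$, the average of $\ln(1/x_{ij})$ over seeds is at most $\gamma$.

The proof of Theorem 4.4 therefore applies to both. It gives $R_A=(1-\epsilon)\,x\,\mathbf ER_B-D$, where $x\in(0,1]$ and $D$ are functions of the uniformly random final seed, and
$$\mathbf E\ln(1/x)\le\gamma,\qquad\mathbf Ee^{\epsilon D/u}\le1,\qquad\mathbf ED\le0.$$
Jensen's inequality gives $\mathbf Ex\ge e^{-\gamma}$, and hence the first claim. The event in the second claim implies $x<1/\rho$ or $D>tu/\epsilon$. Apply Markov's inequality to $\ln(1/x)$ and to $e^{\epsilon D/u}$. ∎

With $\epsilon=0$, any auction with windows $[1,h]$ can thus be run with $K$ seeds at the cost of a factor $h^{1/K}$ in expected revenue, and with no additive loss.

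### 4.5 Choosing the Parameters

We now take $B$ to be the auction of Section 4.2, for which $u\le h$ and $\lambda\le h$. The first corollary is our main result.

**Corollary 4.3.** *Let $K\ge1$ and $0<\epsilon<1/3$, and put $a=(h/\epsilon)\ln(K/\epsilon^2)$. On every sequence in $[1,h]$, the seeds of $M_{\epsilon,\epsilon}[K,\epsilon]$ satisfy*
$$R_j\ge(1-3\epsilon)\,x_j\,\mathcal F-a\qquad(j=1,\dots,K)$$
*for some $x_j\in(0,1]$ with $\prod_jx_j\ge1/h$. Consequently:*

*(a) for every $m$, any $m$ seeds earn on average at least $(1-3\epsilon)\mathcal F/h^{1/m}-a$;*

*(b) for every $\rho>1$, at most $\ln h/\ln\rho$ seeds earn less than $(1-3\epsilon)\mathcal F/\rho-a$.*

*Proof.* The exponential bound in Theorem 4.4 gives $D_j\le(h/\epsilon)\ln K$. Combining this with (2) gives the first claim.

All the $x_j$ are at most 1, so any $m$ of them have product at least $1/h$. Part (a) follows from the inequality of arithmetic and geometric means. Part (b) follows because $m$ values below $1/\rho$ force $\rho^m<h$. ∎

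By Theorem 3.1, the factor $h^{1/m}$ in (a) cannot be improved for any $m$, even by an auction designed for that $m$ alone. In particular, no constant larger than $1/h$ can bound the product for all $\epsilon$. By Corollary 4.1(b), the count in (b) is tight up to a factor of two and an additive constant, when $K$ is large enough and $\epsilon\to0$.

**Corollary 4.4.** *For all $K\ge1$ and $h>1$,*
$$h^{1/K}\le\rho^*(K,h,\alpha)\le C(\alpha)\,h^{1/K},$$
*where $C(\alpha)$ depends only on $\alpha$ and is finite for every $\alpha>1$. One may take $C(9)=2.94$, and $C(\alpha)=1+O(\sqrt{\ln\alpha/\alpha})$ as $\alpha\to\infty$. In particular,*
$$\lim_{\alpha\to\infty}\rho^*(2^b,h,\alpha)=h^{1/2^b}.$$

*Proof.* The lower bound is Corollary 4.1(a). For the upper bound, use $M_{\eta,\delta}[K,0]$. By Corollary 4.2, it suffices to bound the competitive ratio of $M_{\eta,\delta}$ by $C(\alpha)$.

For any $\alpha>1$, take $\delta=1/e$ and $\eta=2/(\alpha-1)$. The bracket in Theorem 4.2 is then at least $\mathcal F(\alpha-1)/(2\alpha)$.

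For $\alpha=9$, use (3).

For large $\alpha$, take $\eta=\delta=\sqrt{\ln\alpha/\alpha}$. Then (2) gives expected revenue at least $(1-3\delta)\mathcal F$. ∎

**Corollary 4.5.** *Let $h\ge2$, and restrict to sequences in $[1,h]$ with $\mathcal F\ge9h$. There is a 3-competitive auction that does not know $h$ and reads at most $\lceil\log\log h\rceil+6$ random bits. No auction that reads at most $\log\log h-1$ bits is 3-competitive.*

*Proof.* Use $M_{0.6,\,0.3}\langle\gamma,0\rangle$ with $\gamma=(\ln2)/64$. By (3) and Corollary 4.2, its ratio is at most $2.94\cdot2^{1/64}<3$.

If $b\le\log\log h-1$, then $h^{1/2^b}\ge4$, and Corollary 4.1(a) applies. ∎

**Corollary 4.6.** *Let $h\ge2$, $0<\epsilon\le1/8$ and $0<\xi<1$. There is an auction that does not know $h$, reads at most $\log(\ln h/(\epsilon\xi))+2$ random bits, and on every sequence in $[1,h]$ earns*
$$(1-4\epsilon)\mathcal F-\frac h\epsilon\ln\frac2{\epsilon^2\xi}$$
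*or more with probability at least $1-\xi$.*

*Conversely, suppose that an auction earns at least $(1-4\epsilon)\mathcal F-a$ with probability at least $1-\xi$ on every sequence in $[1,h]$, where $a\ge0$ does not depend on the sequence.*

*(a) If $h\ge e^6$ and the auction reads at most $b$ bits, then $b\ge\log(\ln h/(\epsilon\xi))-5$.*

*(b) If $\epsilon$ and $\xi$ are smaller than an absolute constant, then $a=\Omega((h/\epsilon)\ln(1/\xi))$.*

*Proof.* Use $M_{\epsilon,\epsilon}\langle\epsilon\xi/2,\epsilon\rangle$. Apply Corollary 4.2 with $\rho=e^\epsilon$ and $t=\ln(2/\xi)$, and then use (2).

For (a), put $\rho=1/(1-4\epsilon)$, so that $\ln\rho\le6\epsilon$. Then
$$m=\Big\lfloor\frac{\ln h}{2\ln\rho}\Big\rfloor-1\ge\frac{\ln h}{12\epsilon}-2\ge\frac{\ln h}{24\epsilon}.$$
By Corollary 4.1(b), some sequence makes at least $\min\{2^b,m\}$ seeds fail. At most $\xi2^b<2^b$ seeds may fail. Hence $2^b\ge m/\xi$.

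For (b), apply Theorem 4.1 with $4\epsilon$ in place of $\epsilon$ and with $t=\ln(1/\xi)/271$. Since $e^{-270t}>\xi$, we must have $a\ge th/(4\epsilon)$. ∎

When $\xi\le\epsilon$, the bound in (b) matches the additive loss of our auction up to a constant factor.

Finally, we note two other choices of windows. The proof of Theorem 4.2 bounds the revenue of the raw prices $P_i$ for $i\ge2$, and it uses the lower limit 1 only to round them up.

- If the lower limit is unknown, skip the first bidder, and raise $P_i$ to at least half of the lowest earlier bid. Revenue is lost only on bids that are less than half of every earlier bid. Such bids sum to less than $h$. The spread is at most $2h$.
- If there are few bidders, offer $\max\{1,P_i,H_{i-1}/i^2\}$. This loses at most $\sum_{i\ge2}h/i^2<h$, and the spread is at most $\min\{h,n^2\}$.

At a further additive loss of $h$, the product bound in Corollary 4.3 thus becomes $1/(2h)$ in the first case and $1/\min\{h,n^2\}$ in the second.

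## 5 Future Work

The product bound and the limiting ratio for $b$ fair bits are exact. For the number of failing seeds, a factor of about two remains between Corollary 4.1(b) and Corollary 4.3(b). A similar gap remains for the best ratio of $K$ deterministic auctions mixed with unequal probabilities. That ratio lies, in the limit of large $\mathcal F/h$, between $\varphi(\ln h/(K+1))$ and $h^{1/K}$.

Our guarantees assume, as in [2], that valuations do not react to the auction's coins. It would be interesting to know how many bits are needed when they may depend on earlier prices. Our construction also relies on seeing the bids, since each seed must know what the others would have earned. We do not know what replaces the product bound when the seller learns only whether each offer was accepted.
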